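# A strongly convergent norm-free algorithm for the proximal split feasibility problem, optimal up to an additive logarithm

Claude

*Autonomous unpublished manuscript*

*The proximal split feasibility problem in Hilbert spaces is studied under the sole assumption that it has a minimizer. An anchored algorithm that uses no information on the operator norm is shown to converge strongly to the solution nearest the anchor, at an accelerated rate. For a prescribed accuracy, its number of operator products exceeds the worst-case minimum for randomized methods that know the norm by only an additive logarithmic term. For deterministic methods that do not know the norm, this term cannot be replaced by a constant.*

**Keywords:** proximal split feasibility problem, unknown operator norm, strong convergence, acceleration, oracle complexity.

**MSC2020:** 47J25, 65K10, 90C25, 90C60.

## 1. Introduction

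Throughout, $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $\lambda>0$. The functions $\varphi:\mathcal H_1\to\mathbb R\cup\{+\infty\}$ and $\psi:\mathcal H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The Moreau envelope of $\psi$ is
$$\psi_\lambda(y)=\min_{p}\Big\{\psi(p)+\frac1{2\lambda}\|p-y\|^2\Big\},$$
and $\operatorname{prox}_{\lambda\psi}(y)$ denotes the minimizing $p$. We consider the proximal split feasibility problem
$$\min_{x\in\mathcal H_1}F(x),\qquad F(x)=\varphi(x)+\psi_\lambda(Ax),\tag{1}$$
with solution set $\Gamma$ and optimal value $F^*$. For the indicator functions $\varphi=\delta_C$, $\psi=\delta_Q$ of nonempty closed convex sets, it becomes
$$\min_{x\in C}\operatorname{dist}(Ax,Q)^2.\tag{2}$$
This contains the split feasibility problem of Censor and Elfving [3].

Moudafi and Thakur [9] proposed step sizes that do not involve $\|A\|$. We call such methods *norm-free*. Following Shehu and Iyiola [12], Yao, Postolache, Qin and Yao [13] studied the next scheme.

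**Algorithm 1.1.** Fix $u,x_1\in\mathcal H_1$ and put
$$\theta(x)=A^*(I-\operatorname{prox}_{\lambda\psi})Ax+(I-\operatorname{prox}_{\lambda\varphi})x,$$
$$l(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda\psi})Ax\|^2+\tfrac12\|(I-\operatorname{prox}_{\lambda\varphi})x\|^2.$$
While $\theta(x_n)\ne0$, set
$$x_{n+1}=(1-\beta_n)(\alpha_nu+(1-\alpha_n)x_n)+\beta_n\Big[x_n-\gamma_n\frac{l(x_n)}{\|\theta(x_n)\|^2}\theta(x_n)\Big].$$

Theorem 3.1 of [13] asserts that $x_n\to\operatorname{proj}_\Gamma(u)$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\gamma_n(4-\gamma_n)>0$. It gives no rate.

**Remark 1.1.** The proof in [13] uses
$$\operatorname{argmin}\varphi\cap A^{-1}(\operatorname{argmin}\psi)\ne\emptyset,\tag{3}$$
and $\Gamma\neq\emptyset$ alone does not suffice. On $\mathbb R$, take $A=I$, $\varphi=\delta_{\{0\}}$ and $\psi=\delta_{\{2\}}$, so that $\Gamma=\{0\}$. Algorithm 1.1 can stop only at $1$. Moreover, $x_n\to0$ would give $x_{n+1}-x_n=\beta_n\gamma_n+o(1)$, which is impossible.

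Without (3), one can apply methods for composite minimization. After $k$ steps from $u$, their bounds have the form
$$F(x)-F^*\le c\,\frac{\|A\|^2\operatorname{dist}(u,\Gamma)^2}{\lambda k^2}.\tag{4}$$
FISTA [1] has $c=2$, and backtracking makes it norm-free with a larger constant. Its iterates need not converge strongly [14]. OptISTA [7] has $c=1$ when $\|A\|$ and $k$ are known in advance, and is optimal when the smooth term is a black box. Shehu [11] recently obtained strong convergence to $\operatorname{proj}_\Gamma(u)$ together with the rate $o(k^{-2})$, using a step size that requires a bound on $\|A\|$.

Our aim is to keep both features of [13], strong convergence and independence of $\|A\|$, while removing (3) and reaching nearly the least possible cost. Say that $x$ has *accuracy* $\rho>0$ if
$$F(x)-F^*\le\frac{\operatorname{dist}(u,\Gamma)^2}{2\lambda\rho^2},\tag{5}$$
and put $\kappa=\frac\pi4\rho\|A\|$. A *step* uses one product with each of $A,A^*$ and one proximal evaluation of each of $\varphi,\psi$, with a freely chosen index. We prove the following.

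* If $\Gamma\ne\emptyset$, a norm-free algorithm converges strongly to $\operatorname{proj}_\Gamma(u)$. It can reach a prescribed accuracy $\rho$ in at most $\kappa+5\log_2(1+4\kappa)+1$ steps, rejected trials included (Theorem 3.1).
* For suitable parameters it satisfies (4) with $c=\pi^2/32+o(1)\approx0.308$ along a sequence of step counts. For other parameters it satisfies (4) with $c=\frac12+o(1)$ at all step counts (Corollary 3.1).
* In the worst case, $\kappa-\frac12$ steps are necessary even for randomized methods that know $\varphi$, $\psi$ and $\|A\|$ (Theorem 3.2).
* With $\|A\|$ known, $\kappa+\frac32$ steps suffice. No deterministic norm-free method achieves $\kappa+O(1)$ (Theorem 3.3).

Anchoring is due to Halpern [6], and our outer iteration is modelled on Algorithm 1.1. The inner steps are related to the over-relaxed primal-dual method of Chambolle and Pock [4], and the acceptance test to the linesearch of Malitsky and Pock [8]. Chain-like hard instances and resisting rotations go back to Nemirovsky [10]; see [2] for ball constraints. The reduction of randomized methods to block Krylov spaces follows an idea in [5].

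## 2. Preliminaries

We use three standard facts. First, $p=\operatorname{prox}_g(y)$ if and only if $y-p\in\partial g(p)$. Second, $\lambda\nabla\psi_\lambda=I-\operatorname{prox}_{\lambda\psi}$. Third, $z=\operatorname{proj}_\Gamma(u)$ satisfies $\langle u-z,x-z\rangle\le0$ for all $x\in\Gamma$. We adopt the convention $0\cdot\infty=0$.

For $q\in\mathbb R^2$, $p\in\mathcal H_2$ and $S=(S_1,S_2)\in\mathcal H_2^2$, write
$$q\otimes p=(q_1p,q_2p),\qquad q\cdot S=q_1S_1+q_2S_2.$$
The orthonormal vectors $e(t)=(\sin t,\cos t)$ and $\nu(t)=(-\cos t,\sin t)$ satisfy
$$\begin{aligned}\nu(t)+\sin\vartheta\,e(t+\vartheta)&=\cos\vartheta\,\nu(t+\vartheta),\\ \nu(t)+\tan\vartheta\,\big(e(t)+e(t+2\vartheta)\big)&=\nu(t+2\vartheta).\end{aligned}\tag{6}$$

**Lemma 2.1.** *Let $z\in\Gamma$, $p^*=\operatorname{prox}_{\lambda\psi}(Az)$ and $r^*=Az-p^*$. The convex functions*
$$D_1(x)=\lambda\varphi(x)-\lambda\varphi(z)+\langle r^*,A(x-z)\rangle,\qquad D_2(p)=\lambda\psi(p)-\lambda\psi(p^*)-\langle r^*,p-p^*\rangle$$
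*are nonnegative, and*
$$\lambda(F(x)-F^*)\le D_1(x)+D_2(p)+\tfrac12\|Ax-p-r^*\|^2,$$
*with equality for $p=\operatorname{prox}_{\lambda\psi}(Ax)$.*

*Proof.* Nonnegativity follows from $-A^*r^*\in\lambda\partial\varphi(z)$ and $r^*\in\lambda\partial\psi(p^*)$. The right-hand side expands to $\lambda\varphi(x)+\lambda\psi(p)+\frac12\|Ax-p\|^2-\lambda F^*$. □

The next two lemmas are needed only for the lower bounds.

**Lemma 2.2.** *Let $N\ge1$, $\vartheta=\pi/(4N+2)$, $c_N=1/(2\cos^2\vartheta)$ and $\zeta=(1,\dots,1,1/\sqrt2)\in\mathbb R^{N+1}$. There is a linear map $J:\mathbb R^{N+1}\to\mathbb R^N$, with $(Jx)_i$ depending only on $x_i,x_{i+1}$, such that*
$$\|J\|\le1,\qquad \|J\zeta\|^2=c_N-\|\zeta\|^2\tan^2\vartheta,\qquad \|Jx\|^2\ge c_Nx_1^2\ \text{ if }x_{N+1}=0.$$

*Proof.* Put $s_i=\sin((2i-1)\vartheta)$, $\xi_i=x_i/\zeta_i$ and
$$(Jx)_i=\frac{s_{i+1}\xi_i-s_i\xi_{i+1}}{2\cos\vartheta\sqrt{s_is_{i+1}}}.$$
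We have $s_0=-s_1$, $s_N=\cos2\vartheta$, $s_{N+1}=1$ and $s_{i-1}+s_{i+1}=2s_i\cos2\vartheta$. The Cauchy–Schwarz inequality gives
$$4\cos^2\vartheta\,\|Jx\|^2\le\sum_{i=1}^N(s_i+s_{i+1})\Big(\frac{\xi_i^2}{s_i}+\frac{\xi_{i+1}^2}{s_{i+1}}\Big)=4\cos^2\vartheta\,\|x\|^2.$$
For $x=\zeta$, each summand exceeds the corresponding term on the left by exactly $4$. Since $\|\zeta\|^2=N+\frac12$, the formula for $\|J\zeta\|^2$ follows.

Telescoping cotangents gives $\sum_{i=1}^N(s_is_{i+1})^{-1}=\cot\vartheta/\sin2\vartheta=1/(2s_1^2)$. If $x_{N+1}=0$, then by Cauchy–Schwarz again
$$\frac{x_1^2}{s_1^2}=\Big(\sum_{i=1}^N\Big(\frac{\xi_i}{s_i}-\frac{\xi_{i+1}}{s_{i+1}}\Big)\Big)^2\le\frac{4\cos^2\vartheta\,\|Jx\|^2}{2s_1^2}.\qquad\square$$

The following lemma lets an adversary answer any fixed number of products while keeping the minimizer almost orthogonal to all queries.

**Lemma 2.3.** *Let $k\ge0$ be an integer and $\eta\in(0,1)$. There are $m\geq1$, $\Lambda\ge1$, $\varepsilon>0$ and a function $\Phi$ on $\mathbb R^m$, linear on a compact box containing $0$ and $+\infty$ elsewhere, with the following property. Some rule assigns to all $w_1,\dots,w_k\in\mathbb R^m$ matrices $B_1,\dots,B_k$, a number $L\in[1,\Lambda]$ and a vector $a\in\mathbb R^m$ such that:*

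(a) *$B_l$ depends only on $w_1,\dots,w_l$ and annihilates $w_1,\dots,w_{l-1}$, and $a\perp w_1,\dots,w_k$;*

(b) *$\|B\|\le\eta L$ and $|\|a\|-1|\le\eta$, where $Bx=(B_1x,\dots,B_kx)$;*

(c) *if $\chi:\mathbb R\to\mathbb R$ is convex and $0\le\chi(s)\le s^2$, then every $x$ that minimizes*
$$\Phi(x)+\tfrac12\|Bx\|^2+\chi(L\langle a,x\rangle)\tag{7}$$
*to within $\varepsilon$ satisfies $\|Lx-a\|\le\eta$.*

*Proof.* We use induction on $k$. For $k=0$, take $m=\Lambda=L=a=\varepsilon=1$, $B=0$ and $\Phi(x)=-2x/\eta$ on $[0,1]$.

For $k\ge1$, mark the data for $(k-1,\eta/2)$ with primes. For large $M$ and $K$, define
$$\Phi(x)=\sum_{i=1}^M\Phi'(K^ix_i),\qquad x\in(\mathbb R^{m'})^M.$$
Put $\Lambda=K^M\Lambda'$ and $\delta=(M-1)^{-1/2}$, and require $\delta\le\eta/8$.

Given $w_1$, let $p$ index one of its blocks of least norm. Write $x=(x_p,\check x)$, where $\check x$ collects the other blocks, and set
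$$\Pi x=x_p-\frac{\langle\check x,\check w_1\rangle}{\|\check w_1\|^2}(w_1)_p,$$
with $\Pi x=x_p$ if $w_1=0$. Then $\Pi w_1=0$ and $\|\Pi x-x_p\|\le\delta\|\check x\|$. Apply the primed rule to $\Pi w_2,\dots,\Pi w_k$, and put
$$B_1x=\tfrac\eta4K^p\check x,\qquad B_{l+1}=K^pB_l'\Pi,\qquad L=K^pL',\qquad a=\Pi^*a'.$$
Property (a) is immediate. Property (b) follows from $\|\Pi\|\le1+\delta$ and $\|a-(a',0)\|\le2\delta$.

In the variable $y=K^px$, function (7) equals $\Psi_1(\check y)+\Psi_2(y_p)$ plus an error. Here $\Psi_2$ is the primed version of (7), and
$$\Psi_1(\check y)=\sum_{i\ne p}\Phi'(K^{i-p}y_i)+\frac{\eta^2}{32}\|\check y\|^2.$$
On the domain, $y_p$ lies in a fixed box. Also, the subgradients of $\chi$ at $s$ have modulus at most $4|s|$. Hence the error has modulus at most $C\delta(1+\|\check y\|^2)$, where $C$ depends only on $\Phi',\Lambda',\eta$.

The minimizer $\check y^*$ of $\Psi_1$ has blocks of norm $O(K^{-|i-p|})$. For $i>p$ this follows from the box constraint, and for $i<p$ from comparison with $y_i=0$. So $\|\check y^*\|=O(1/K)$, uniformly in $M$ and $p$.

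By strong convexity of $\Psi_1$, an $\varepsilon$-minimizer $y$ satisfies
$$\frac{\eta^2}{32}\|\check y-\check y^*\|^2+\Psi_2(y_p)-\min\Psi_2\le\varepsilon+C\delta\big(2+\|\check y\|^2+\|\check y^*\|^2\big).$$
For $\varepsilon,\delta,1/K$ small enough, this forces $\Lambda'\|\check y\|\le\eta/4$ and $\Psi_2(y_p)-\min\Psi_2\le\varepsilon'$. Therefore
$$\|Lx-a\|\le\|L'y_p-a'\|+L'\|\check y\|+2\delta\le\eta.\qquad\square$$

## 3. Main results

We first describe the inner procedure. It raises an accuracy parameter from $\tau$ to $\rho$.

**Procedure $\mathcal P(x,v,\tau,\rho)$**, for $x,v\in\mathcal H_1$ and $0\le\tau<\rho$.

*Initial state.* Put $o=(\rho,0)\in\mathbb R^2$, $t_0=\arcsin(\tau/\rho)$ and $T=\pi/2-t_0$. Set
$$t=t_0,\quad P=\tau e(t_0),\quad S=P\otimes(I-\operatorname{prox}_{\lambda\psi})Av,\quad y=x,\quad \xi=0,\quad Y=\tau^2v.$$

*A step* has parameters $\sigma\in\{0,1\}$ and $\vartheta,h>0$. Put $t'=t+(1+\sigma)\vartheta$, $e=e(t)$, $e'=e(t')$ and
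$$q=h(\sigma e+e'),\quad \mu=h\,q\cdot e',\quad \omega=\rho h\sin t,\quad \omega'=\rho h\sin t',\quad \gamma=\frac{\sigma\omega+\omega'}{\mu}.$$
Compute
$$\begin{aligned}
p&=\operatorname{prox}_{\gamma\lambda\psi}(Ay+\mu^{-1}q\cdot S),\\
U&=S+\sigma h\,e\otimes Ay-q\otimes p,\qquad w=y-\sigma\xi,\\
y'&=\operatorname{prox}_{\omega'\lambda\varphi}\big(w-hA^*(e'\cdot U+hAw)\big),\qquad \xi'=w-y',\\
S'&=U+h\,e'\otimes Ay',\qquad P'=P+q,\qquad Y'=Y+\sigma\omega y+\omega'y'.
\end{aligned}$$
If $h\|A\xi'\|\le\|\xi'\|$, the step is *accepted* and the primed state replaces the old one. Otherwise it is *rejected* and the state is unchanged.

*A run* $(\Delta,j)$ fixes $\vartheta=\Delta/(2j-1)$ and $h=|P-o|\sin\vartheta$ at its start. It makes one step with $\sigma=0$ and then $j-1$ steps with $\sigma=1$. At the first rejection it stops and is said to *fail*. Its accepted steps are kept.

*Control.*

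1. Make the runs $(2^{-i}T,1)$, $i=0,1,\dots$, until one succeeds. Set $\ell=0$.
2. While $s:=t-t_0<T$, put $\Delta=\min\{s,T-s\}$ and $\ell^+=\ell+5/s$, and make the run $(\Delta,\lceil(\Delta\ell^++1)/2\rceil)$. If it fails, replace $\ell$ by $\ell^+$.
3. Return $(y^+,v^+)=(y,Y/\rho^2)$.

**Algorithm 3.1.**

1. Choose $u,x_1\in\mathcal H_1$. Set $v_0=x_1$ and $\tau_1=0$.
2. For $n\ge1$, compute $(y_n,v_n)=\mathcal P(x_n,v_{n-1},\tau_n,\rho_n)$.
3. Set $\tau_{n+1}=\sqrt{\beta_n}\,\rho_n$ and
$$x_{n+1}=(1-\beta_n)(\alpha_nu+(1-\alpha_n)v_n)+\beta_ny_n.$$

**Remark 3.1.** Once $Au$ and $Ax_1$ are known, each step needs only one new product with $A$, namely $Ay'$. All other images are linear combinations of earlier ones. Each call of $\mathcal P$ also uses one proximal evaluation of $\psi$ for its initial state. No function values are used.

**Theorem 3.1.** *Assume that $\Gamma\ne\emptyset$ and that*

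(i) *$\{\alpha_n\}\subset(0,1)$ and $\alpha_n\to0$;*

(ii) *$\{\beta_n\}\subset(0,1)$, $\liminf\beta_n>0$ and $\sum\alpha_n(1-\beta_n)=\infty$;*

(iii) *$\{\rho_n\}$ is positive, nondecreasing and unbounded.*

*Let $z=\operatorname{proj}_\Gamma(u)$ and $R=\max\{\|u-z\|,\|x_1-z\|\}$. Then the sequences $\{x_n\},\{y_n\},\{v_n\}$ of Algorithm 3.1 converge strongly to $z$, and*
$$F(v_n)-F^*\le\frac{R^2}{2\lambda\rho_n^2},\qquad \rho_n^2(F(v_n)-F^*)\to0.\tag{8}$$
*Iteration $n$ makes at most $\kappa_n+5\log_2(1+4\kappa_n)+1$ steps, accepted or rejected, where*
$$\kappa_n=\|A\|\min\Big\{\frac\pi4\rho_n,\ \rho_n-\tau_n\Big\}.$$

*Proof.* Parts 1–4 concern one call $\mathcal P(x,v,\tau,\rho)$.

*Part 1: geometry.* Initially $P=o+d\,\nu(t)$ with $d=\rho\sin T$. By (6), the first step of a run preserves this form and replaces $d$ by $d\cos\vartheta$. For the remaining steps of that run we have $h=d\tan\vartheta$, so they preserve both the form and $d$.

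Thus $0<d\le\rho\sin T$ as long as $t<\pi/2$. Since $\vartheta\le\pi/6$ when $\sigma=1$, the numbers $h,\mu,\gamma,\omega'$ are positive. From $e(t)\perp\nu(t)$ we get
$$h\,e\cdot P=\omega,\qquad h\,e'\cdot P'=\omega',\qquad q\cdot P+\mu=\sigma\omega+\omega'.\tag{9}$$

*Part 2: the number of steps.* Put $K=\|A\|\rho\sin T$ and $\bar\kappa=KT/2$. A rejection implies $1<h\|A\|\le K\vartheta$. Hence stage 1 of the control ends at an index $i\le\log_2(1+4\bar\kappa)$, after $i+1$ steps.

In stage 2 we have $\Delta\ell^+\le2j-1<\Delta\ell^++2$, so $\vartheta\le1/\ell^+$. A failure therefore implies $\ell^+<K$. It follows that the quantity $\frac12\ell s$ never exceeds $\bar\kappa$.

Suppose that a run has $m$ accepted steps and advances $s$ by $\Delta'\le\Delta\le s$. If $m\ge1$, then $2m-1=(2j-1)\Delta'/\Delta$. In every case,
$$m\le\tfrac12\ell^+\Delta'+\tfrac32.$$
A failed run thus makes at most
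$$\tfrac12\ell^+\Delta'+\tfrac52=\tfrac12\ell^+(s+\Delta')-\tfrac12\ell s$$
steps. This is exactly the increase of $\frac12\ell s$.

A successful run makes at most $\frac12\ell\Delta'+4$ steps, which exceeds the increase of $\frac12\ell s$ by $4$. It doubles $s$ or reaches $T$, so stage 2 has at most $i$ successful runs. The procedure therefore terminates after at most $\bar\kappa+5i+1$ steps.

Finally, $\cos T=\tau/\rho$ and $T\sin T\le\min\{\pi/2,\,2(1-\cos T)\}$. Hence $\bar\kappa\le\|A\|\min\{\pi\rho/4,\rho-\tau\}$, which gives the stated count.

*Part 3: one step.* Use the notation of Lemma 2.1 and put
$$\tilde y=y-z,\qquad \tilde p=p-p^*,\qquad \tilde S=S-P\otimes r^*,$$
and likewise for the primed variables. The update of $S$ gives
$$\tilde U:=\tilde S+\sigma h\,e\otimes A\tilde y-q\otimes\tilde p=\tilde S'-h\,e'\otimes A\tilde y'.$$
Let $[a,b]=\langle a,b\rangle-h^2\langle Aa,Ab\rangle$. This form may be indefinite. Define
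$$E=\tfrac12\|\tilde y\|^2+\tfrac12\|\tilde S\|^2,\qquad \delta=[\xi,\tilde y]-h\langle e\cdot\tilde S,A\tilde y\rangle,$$
and define $E',\delta'$ in the same way. Expanding $w-z=\tilde y'+\xi'$ shows that
$$G:=\tfrac12[w-z,w-z]+\tfrac12\|\tilde U\|^2=E'+\tfrac12[\xi',\xi']+\delta'.\tag{10}$$

By the definition of $y'$,
$$\xi'-h^2A^*A\xi'-hA^*(e'\cdot S')\in\omega'\lambda\partial\varphi(y').$$
The subgradient inequality at $z$, together with (9), yields
$$\omega'D_1(y')\le\delta'.\tag{11}$$
Similarly, $q\cdot S+\mu(Ay-p)\in(\sigma\omega+\omega')\lambda\partial\psi(p)$, so (9) yields
$$(\sigma\omega+\omega')D_2(p)\le H:=\langle q\cdot\tilde S+\mu(A\tilde y-\tilde p),\tilde p\rangle.\tag{12}$$

If $\sigma=0$, then $\mu=|q|^2=h^2$ and $w=y$. Expansion gives
$$G+H=E-\tfrac{h^2}2\|A\tilde y-\tilde p\|^2\le E.$$
If $\sigma=1$, then $\mu=h\,q\cdot e=\frac12|q|^2$, and
$$G+H=\tfrac12[\tilde y-\xi,\tilde y-\xi]+\tfrac12\|\tilde S+h\,e\otimes A\tilde y\|^2=E+\tfrac12[\xi,\xi]-\delta.$$
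In this case the preceding step used the same $h$, so (11) for that step reads $\omega D_1(y)\le\delta$. Combining with (10)–(12), we obtain in both cases
$$E'+\tfrac12[\xi',\xi']+\sigma\omega\big(D_1(y)+D_2(p)\big)+\omega'\big(D_1(y')+D_2(p)\big)\le E+\tfrac\sigma2[\xi,\xi].\tag{13}$$

*Part 4: one call.* Form a list of pairs $(a_j,p_j)$ with weights $\pi_j$. It begins with $(v,\operatorname{prox}_{\lambda\psi}(Av))$, of weight $\tau^2$. Each accepted step appends $(y',p)$ with weight $\omega'$ and, if $\sigma=1$, also $(y,p)$ with weight $\omega$. By induction,
$$\sum\pi_j=\rho P_1,\qquad \sum\pi_ja_j=Y,\qquad \sum\pi_j(Aa_j-p_j)=\rho S_1.$$

Sum (13) over the accepted steps. Within a run the terms $[\xi,\xi]$ telescope. The last such term is nonnegative by the acceptance test and can be dropped, so $h$ may change freely between runs. Using the equality case of Lemma 2.1 for the first pair, we find after every accepted step that
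$$2E+2\sum\pi_j\big(D_1(a_j)+D_2(p_j)\big)\le\mathcal E:=\|x-z\|^2+2\lambda\tau^2(F(v)-F^*).$$
In particular, every accepted point $y'$ satisfies $\|y'-z\|^2\le\mathcal E$.

At termination $t=\pi/2$, so $P_1=\rho$ and $\sum\pi_j=\rho^2$. With $\bar p=\rho^{-2}\sum\pi_jp_j$, we have $\tilde S_1=\rho(Av^+-\bar p-r^*)$. Convexity and Lemma 2.1 give
$$\|y^+-z\|^2+2\lambda\rho^2(F(v^+)-F^*)\le\mathcal E,\tag{14}$$
$$\|v^+-z\|^2\le\frac{\tau^2}{\rho^2}\|v-z\|^2+\Big(1-\frac{\tau^2}{\rho^2}\Big)\mathcal E.\tag{15}$$

*Part 5: the outer iteration.* Let $\mathcal E_n$ be the value of $\mathcal E$ in call $n$. Put
$$d_n=\|v_n-z\|^2,\qquad m_n=\alpha_nu+(1-\alpha_n)v_n,\qquad \mu_n=1-\beta_n\rho_n^2/\rho_{n+1}^2.$$
Then $\mu_n\in[1-\beta_n,1]$. By (14), (15) and convexity,
$$\mathcal E_{n+1}\le\beta_n\mathcal E_n+(1-\beta_n)\|m_n-z\|^2,\qquad d_{n+1}\le(1-\mu_n)d_n+\mu_n\mathcal E_{n+1}.\tag{16}$$
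Since $d_1\le\mathcal E_1\le R^2$, induction gives $\mathcal E_n,d_n\le R^2$. With (14), this proves the inequality in (8).

Thus $\{v_n\}$ is bounded and $F(v_n)\to F^*$. By weak lower semicontinuity, its weak cluster points lie in $\Gamma$. Since $m_n-v_n\to0$, we get $\limsup\langle u-z,m_n-z\rangle\le0$. Given $\varepsilon>0$, there is therefore $n_0$ such that, for $n\ge n_0$,
$$\|m_n-z\|^2\le(1-\alpha_n)d_n+2\alpha_n\langle u-z,m_n-z\rangle\le(1-\alpha_n)d_n+\alpha_n\varepsilon.$$

Define $f_{n_0}=g_{n_0}=R^2$ and
$$f_{n+1}=\beta_nf_n+(1-\beta_n)(1-\alpha_n)g_n,\qquad g_{n+1}=(1-\mu_n)g_n+\mu_nf_{n+1}.$$
By (16), $\mathcal E_n\le f_n+\varepsilon$ and $d_n\le g_n+\varepsilon$. Induction also gives $0\le f_n\le g_n$. With $\beta=\inf\beta_n>0$,
$$g_n-g_{n+1}=\mu_n(g_n-f_{n+1})\ge\beta(1-\beta_n)(g_n-f_n)\ge0.$$
Consequently,
$$\alpha_n(1-\beta_n)g_n=f_n-f_{n+1}+(1-\beta_n)(g_n-f_n)\le f_n-f_{n+1}+\frac{g_n-g_{n+1}}\beta.$$
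The left-hand side is therefore summable. As $\{g_n\}$ is nonincreasing, (ii) forces $g_n\to0$. Since $\varepsilon$ was arbitrary, $\mathcal E_n\to0$ and $d_n\to0$. The remaining assertions follow from (14) and the definition of $\mathcal E_n$. □

**Corollary 3.1.** *Let $\Gamma\ne\emptyset$, $A\ne0$ and $x_1=u$. Let $k_n$ be the total number of steps in the first $n$ iterations. The $O$ and $o$ terms below depend on the problem only through $\|A\|$.*

(a) *Given $\rho\ge2$, take $n=\lceil\sqrt{\ln\rho}\,\rceil$, $\alpha_j=1/(j+1)$, $\beta_j=1/2$, $\rho_j=j$ for $j<n$, and $\rho_n=\rho$. Then $v(\rho):=v_n$ has accuracy $\rho$ and costs at most $\frac\pi4\rho\|A\|+O(\log\rho)$ steps. Moreover, $v(\rho)\to\operatorname{proj}_\Gamma(u)$ strongly as $\rho\to\infty$.*

(b) *If $\rho_n=n!$ and* (i), (ii) *hold, then $v_n$ satisfies (4) with $k=k_n$ and $c=\pi^2/32+o(1)$.*

(c) *If $\rho_n=n^2$, $\alpha_n=1/\sqrt{\ln(n+2)}$ and $\beta_n=1-\alpha_n/(n+1)$, then $v_n$ satisfies (4) for all $k\in[k_n,k_{n+1}]$, with $c=\frac12+o(1)$.*

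*In* (b) *and* (c), *$v_n\to\operatorname{proj}_\Gamma(u)$ strongly.*

*Proof.* (a) The first $n-1$ iterations cost $O(n^2)=O(\log\rho)$ steps. They coincide with those of the fixed schedule $\rho_j=j$, for which $\mathcal E_n,d_{n-1}\to0$. Apply (14), (15) and the step count to the last call.

(b) Here $k_n\le(\frac\pi4\|A\|+o(1))\rho_n$. Insert this into (8).

(c) Conditions (i)–(iii) hold, and
$$\sum_{j\le n}(\rho_j-\tau_j)\le\rho_n+\sum_{j<n}(1-\beta_j)\rho_j=(1+o(1))n^2.$$
The other terms in the step count sum to $O(n\log n)$. Hence $k_{n+1}\le(\|A\|+o(1))\rho_n$, and (8) applies. □

**Remark 3.2.** The single call $\mathcal P(u,u,0,\rho)$ reaches accuracy $\rho$ in at most $\kappa+5\log_2(1+4\kappa)+1$ steps, where $\kappa=\frac\pi4\rho\|A\|$. If $\|A\|$ is known, the control can be replaced by the one run $(\pi/2,\lceil\kappa+\frac12\rceil)$. Then $h\|A\|\le1$, no step is rejected, and $\kappa+\frac32$ steps suffice.

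We turn to lower bounds. A *method* knows $\varphi,\psi,\lambda,\rho$ and $u=0$ completely, and accesses $A$ through adaptively chosen products with $A$ and $A^*$. In particular, proximal evaluations are free.

**Theorem 3.2.** *Let $L,\rho,\lambda>0$ and $\varepsilon\in(0,1)$. Let $M\ge0$ and $N\ge1$ be integers with $N<\frac\pi4\rho L-\frac12$. There are a Euclidean space $\mathcal H_1=\mathcal H_2$, a ball $C$ and a singleton $Q$ with the following property. For every randomized method making at most $M$ products with $A$ and $N$ with $A^*$, there is an $A$ with $\|A\|\le L$ for which the output violates (5), with $\varphi=\delta_C$ and $\psi=\delta_Q$, with probability at least $1-\varepsilon$. This remains true if the method is told $\|A\|$.*

*Proof.* Use Lemma 2.2 and put $n=N+1$. Since $L\rho\vartheta>1$, we can choose $L_0,\eta>0$ with $L_0\rho\tan\vartheta>1$ and $L_0^2(1+\eta^2)\le L^2$. On $\mathbb R^n$ define
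$$\hat Ax=L_0(\eta x_1,Jx),\qquad \hat b=L_0(\eta+c_N/\eta,0,\dots,0).$$
Then $\hat A$ is lower bidiagonal and $\|\hat A\|\le L$. If $x_n=0$, Lemma 2.2 gives
$$\|\hat Ax-\hat b\|^2-\|\hat A\zeta-\hat b\|^2\ge L_0^2\big((c_N+\eta^2)(x_1-1)^2+\|\zeta\|^2\tan^2\vartheta\big).$$
By compactness, there is $\delta>0$ such that
$$\|\hat Ax-\hat b\|^2-\|\hat A\zeta-\hat b\|^2>\|\zeta\|^2/\rho^2\quad\text{if }\|x\|\le\|\zeta\|,\ |x_n|\le\delta\|\zeta\|.\tag{17}$$

Let both spaces consist of the $n\times d$ matrices with the Frobenius norm, and put $BX=\hat AX$. Let $b$ have first column $\hat b$ and all other columns zero. Take $Q=\{b\}$, and let $C$ be the ball of radius $\|\zeta\|$ about $0$.

Set $A=VBU^*$, where $U$ and $V$ are independent, $U$ is Haar distributed on the orthogonal group, and $V$ is Haar distributed on the subgroup fixing $b$. All these operators have the same norm. By Fubini's theorem, it suffices to show that each deterministic method fails on this random $A$ with probability at least $1-\varepsilon$.

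Reveal $U$ and $V$ only on growing subspaces $\mathcal U$ and $\mathcal V$, initially $\{0\}$ and $\mathbb Rb$. By invariance of Haar measure, given the revealed parts, the restrictions to $\mathcal U^\perp$ and $\mathcal V^\perp$ are independent uniformly distributed isometries onto $(U\mathcal U)^\perp$ and $(V\mathcal V)^\perp$.

To answer a query $Ax$, first reveal $U^*x$. If $x\notin U\mathcal U$, the new direction is uniform in $\mathcal U^\perp$. We generate it by projecting a fresh standard Gaussian matrix $Z$ onto $\mathcal U^\perp$, so that $\mathcal U$ becomes $\mathcal U+\mathbb RZ$. Then add $BU^*x$ to $\mathcal V$ and reveal its image under $V$. Treat queries to $A^*$ symmetrically. Finally, reveal $X=U^*x$ for the output $x$.

This uses at most $M+N+1$ independent Gaussian matrices, which may all be drawn beforehand. Let $\mathcal G\subset\mathbb R^d$ be the span of their rows, and let $\mathcal X_k$ consist of the matrices whose rows of index greater than $k$ lie in $\mathcal G$. Bidiagonality gives $B\mathcal X_k\subset\mathcal X_{k+1}$ and $B^*\mathcal X_k\subset\mathcal X_k$. By induction, after $k$ products with $A^*$ we have $\mathcal U\subset\mathcal X_k$ and $\mathcal V\subset\mathcal X_{k+1}$.

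Hence the last row of $X$ lies in $\mathcal G$, and $|X_{n1}|\le\|x\|\,\|\operatorname{proj}_{\mathcal G}\mathbf e_1\|$, where $\mathbf e_1$ is the first coordinate vector of $\mathbb R^d$. Rotation invariance gives
$$\mathbb E\|\operatorname{proj}_{\mathcal G}\mathbf e_1\|^2\le n(M+N+1)/d.$$
For large $d$, therefore, $|X_{n1}|\le\delta\|x\|$ with probability at least $1-\varepsilon$.

On this event, either $x\notin C$ and $F(x)=\infty$, or (17) applies to the first column $X^1$ of $X$. Since
$$2\lambda F(x)\ge\|\hat AX^1-\hat b\|^2,\qquad 2\lambda F^*\le\|\hat A\zeta-\hat b\|^2,\qquad \operatorname{dist}(0,\Gamma)\le\|\zeta\|,$$
inequality (5) fails in both cases. □

The next theorem shows that the bound $\kappa+\frac32$ of Remark 3.2 has no deterministic norm-free analogue.

**Theorem 3.3.** *For every integer $k_0\ge0$ there are separable Hilbert spaces and functions $\varphi,\psi$ with the following property for $\lambda=1$ and every $\rho\ge50$. Suppose that a deterministic method, given no information on $\|A\|$, stops with accuracy $\rho$ for every $A$ with $\Gamma\ne\emptyset$. Then for some such $A$ it makes at least $\frac\pi4\rho\|A\|+k_0$ products with $A$.*

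*Proof.* Apply Lemma 2.3 with $k=k_0+34$ and $\eta=1/4$. Let $\mathcal H_2=\ell^2$ and $\psi=\delta_{\{0\}}$. Let $\mathcal H_1$ be the Hilbert sum of $\mathbb R^m$ and one copy of $\ell^2$ for each positive rational $r$. For $x=(x_0,(x_r)_r)$, put $\varphi(x)=\Phi(x_0)$ if $\|x_r\|\le r$ for all $r$, and $\varphi(x)=+\infty$ otherwise.

We build $A$ as a sum of finite-rank terms, fixing the $l$-th term at the $l$-th query to $A$. This term will vanish on the earlier queries to $A$. Its range is chosen orthogonal to the earlier ranges and to all earlier queries to $A^*$. Each query is answered with the terms fixed so far, so all answers agree with the final operator.

Every partial sum defines a solvable problem. Hence the method must eventually stop or make its next query to $A$. If it stops early, we complete the construction using its output as every remaining query.

For $l\le k$, let $w_l$ be the $\mathbb R^m$-component of the $l$-th query, and let the $l$-th term be an isometric image of $B_lx_0$. This produces $B$, $a$ and $L$. Put
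$$\kappa_L=\tfrac\pi4\rho L,\qquad N=\lfloor\kappa_L\rfloor-33\ge1,\qquad \bar N=N+\tfrac12,$$
and take $J,\zeta,\vartheta,c_N$ from Lemma 2.2. Let $z_0$ minimize
$$\Psi(x_0)=\Phi(x_0)+\tfrac12\|Bx_0\|^2+\tfrac{c_N}8L^2\langle a,x_0\rangle^2.$$
By Lemma 2.3, $\gamma:=\frac12\langle a,z_0\rangle\ge3/(16L)$. Fix a rational $r>0$ with $\gamma^2(\bar N-1)\le r^2\le\gamma^2\bar N$.

At query $k+i$, for $1\le i\le N$, choose a unit vector $b_{i+1}$ in the $r$-th copy of $\ell^2$. Take it orthogonal to $b_2,\dots,b_i$ and to all queries to $A$ so far, including the present one. Write
$$X(x)=\big(\tfrac12\langle a,x_0\rangle,\langle b_2,x_r\rangle,\dots,\langle b_{N+1},x_r\rangle\big).$$
Let term $k+i$ be $L(JX(x))_i$ times a new unit vector of $\mathcal H_2$. It involves only $X_i$ and $X_{i+1}$, so it is already determined and vanishes on the earlier queries. The final operator satisfies
$$\|Ax\|^2=\|Bx_0\|^2+L^2\|JX(x)\|^2\le L^2\Big(\tfrac1{16}+\tfrac{25}{64}\Big)\|x_0\|^2+L^2\|x_r\|^2,$$
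so $\|A\|\le L$.

Minimizing $F$ over the ball variables leaves a function of $x_0$ of the form (7), with $\chi$ convex and $0\le\chi(s)\le s^2/8$. By Lemma 2.3(c), its minimizers have norm at most $3/(2L)\le8\gamma$. Setting the unused ball variables to zero, we obtain
$$\operatorname{dist}(0,\Gamma)^2\le\gamma^2(\bar N+64).$$

Suppose that the method makes fewer than $k+N$ products with $A$. Then its output $x$ has $X_{N+1}(x)=0$, so $F(x)\ge\min\Psi$ by Lemma 2.2. On the other hand, there is a feasible point with $x_0=z_0$ and $X=\gamma\zeta$. Its value is $\min\Psi-\frac12L^2\gamma^2\bar N\tan^2\vartheta$. Since $\vartheta=\pi/(4\bar N)$ and $\kappa_L\ge\bar N+32$,
$$2\rho^2(F(x)-F^*)\ge\frac{\gamma^2\kappa_L^2}{\bar N}>\gamma^2(\bar N+64).$$
This contradicts (5). The method therefore makes at least $k+N\ge\kappa_L+k_0$ products with $A$. □

**Remark 3.3.** The additive cost of not knowing $\|A\|$ is thus unbounded for deterministic methods, but at most logarithmic. Its exact order is not determined here. The lower bounds concern the class of all solvable problems (1), and no optimality is claimed within the subclass (3). Nor do we claim that the constant $\frac12$ in Corollary 3.1(c) is optimal.

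Finally, we specialize Theorem 3.1 to problem (2).

**Algorithm 3.2.** Run Algorithm 3.1 with every proximal mapping of $\varphi$ replaced by $\operatorname{proj}_C$ and every proximal mapping of $\psi$ replaced by $\operatorname{proj}_Q$.

**Corollary 3.2.** *Suppose that the solution set $\Gamma$ of (2) is nonempty and that* (i)–(iii) *hold. Then the points $v_n$ of Algorithm 3.2 belong to $C$ and converge strongly to $\operatorname{proj}_\Gamma(u)$. With $R$ and the step count of Theorem 3.1,*
$$\operatorname{dist}(Av_n,Q)^2-\min_{x\in C}\operatorname{dist}(Ax,Q)^2\le R^2/\rho_n^2.$$
*If $C\cap A^{-1}(Q)\ne\emptyset$, the limit is the point of this intersection nearest to $u$.*
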